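\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rema}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ein}{\varepsilon^{\mathrm{in}}}
\newcommand{\eout}{\varepsilon^{\mathrm{out}}}

\title{Quantized Distributed Estimation over Markovian Switching Topologies:
A Short Proof with One Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of mean-square convergence for the algorithm of
Wang, Guo, Zhao and Zhang, which estimates a parameter from binary measurements
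and one-bit messages. The setting is theirs: balanced digraphs switched by an
exogenous ergodic Markov chain, a spanning tree in their union, bounded and
exciting regressors and encoders, a compact convex parameter set, bounds on the
noise densities, and a large enough ratio between the two step coefficients.
Weighting the error on each link by the stationary weight of that link yields a
single Lyapunov function. One scalar inequality then gives convergence, and the
rate $O(k^{-p})$ for the step size $k^{-p}$, $0<p\le1$, with a stronger
coefficient condition when $p=1$. The original rate theorem follows with its
printed constants. The original convergence theorem follows for general step
sizes once one constant is corrected, and a counterexample shows that it is
false without a correction.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}
Suppose that the sensors of a network must estimate a common parameter, and that
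each measurement and each message consists of one bit. No sensor can read the
estimate of a neighbor, so it has to estimate that too. \citet{WGZZ} built an
algorithm on this principle. Their Theorem~4.1 asserts mean-square convergence,
and their Theorem~4.2 gives a rate of the order of the step size.

The analysis has two obstacles. The errors at the nodes and the errors on the
links drive each other. Also, no single step contracts them: contraction appears
only after averaging over regressors, encoders and graphs. This paper shows that
both obstacles can be handled in one computation.

\subsection{Related literature}
The closest work is of two kinds.

\textbf{Estimation and consensus with binary data}:
\citet{GZ} studied recursive projection for identification with binary
observations, and \citet{WZZ} used it to estimate the states of neighbors in a
consensus problem. \citet{WGZZ} derive one recursion for the node errors and
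another for the link errors, and combine them in a $2\times2$ matrix recursion.
\citet{An} follow the same plan for one-bit consensus. The papers of \citet{Ke},
\citet{GuoZhang} and \citet{Gan} treat related problems with other algorithms.
We know of no other proof of the theorems of \citet{WGZZ}.

\textbf{Averaging and Lyapunov methods}:
Weighted sums of Lyapunov functions are classical for interconnected systems
\citep{Khalil}. Conditioning on a delayed past is a standard treatment of
Markovian noise \citep{BRS,SY}; see also \citet{CM}. \citet{WLZ} handle
Markovian graphs with unquantized data through conditional excitation. The
inequality that combines connectivity with cooperative excitation is due to
\citet{XG}, and recursions of the type that gives our rate go back to
\citet{Chung}. We use these ideas and prove the forms that we need. The one-step
estimates and the summation over an excitation window follow \citet{WGZZ}.

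\subsection{Main contribution}
All results are under Assumptions \ref{AG}--\ref{ADD} below.
\begin{itemize}
\item \textbf{Proof aspect}: The whole analysis is one drift inequality
(Lemma~\ref{drift}). It replaces the two coupled recursions, their three
selection matrices and three free parameters, and the matrix recursion. One
auxiliary lemma, proved here, is used instead of eight. Ergodicity enters the
averaging only through one fixed delay.
\item \textbf{Result aspect}: Theorems \ref{conv} and \ref{rate} give
convergence and rates under simpler coefficient conditions. They imply
Theorem~4.2 of \citet{WGZZ} as printed. They imply Theorem~4.1 of that paper
for all admissible step sizes after a misplaced window length $h$ is deleted
from one constant. No deletion is needed if $h=1$ or if the step size is
$k^{-p}$ with $1/2<p\le1$ (Corollary~\ref{cor}).
\item \textbf{Correction aspect}: For general step sizes the printed Theorem~4.1
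is false (Proposition~\ref{counter}). The counterexample is independent of the
convergence proof.
\end{itemize}

Sections \ref{sec:PF} and \ref{sec:alg} recall the model and the algorithm.
The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. Section~\ref{sec:ex} contains the counterexample, and
Section~\ref{sec:con} concludes.

\noindent\emph{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its
operator norm, $\otimes$ for the Kronecker product, and $I_{\{\cdot\}}$ for an
indicator. Symmetric matrices are ordered by positive semidefiniteness.
Constants in $O(\cdot)$ are deterministic and independent of time.

\section{Problem formulation}\label{sec:PF}

\subsection{Graph Preliminaries}
There are $m\ge2$ sensors and $s$ possible digraphs on them. In digraph $u$ the
link from $j$ to $i$ has weight $a^{(u)}_{ij}\in[0,1)$, where zero means that it
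is absent. The Laplacian is
$\mathcal L^{(u)}=\mathrm{diag}\{\sum_ja^{(u)}_{ij}\}-(a^{(u)}_{ij})$. The
digraph is balanced if $\sum_ja^{(u)}_{ij}=\sum_ja^{(u)}_{ji}$ for every $i$.
A Markov chain $m_k$ with transition matrix $P$ selects the digraph at time $k$.
Put $a_{ij,k}=a_{ij}^{(m_k)}$ and $r_{ij,k}=I_{\{a_{ij,k}>0\}}$. Sums over pairs
$i,j$ run over the links of the union of the $s$ digraphs.

\subsection{System Description}
Let $\theta\in\mathbb R^n$ be unknown, and let $\theta_{k,i}$ be its estimate at
sensor $i$. At time $k$, sensor $i$ obtains a measurement $s_{k,i}$, and a
message $z_{k,ij}$ from each $j$ with $r_{ij,k}=1$:
\[
s_{k,i}=I_{\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\}},\qquad
z_{k,ij}=I_{\{\psi_k^T\theta_{k-1,j}+\omega_{k,ij}\le C_{ij}\}}.
\]
Here $\phi_{k,i}$ is a regressor, $\psi_k$ is a deterministic encoder,
$d_{k,i}$ and $\omega_{k,ij}$ are noises, and $C_i$, $C_{ij}$ are fixed
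thresholds.

\subsection{Assumptions}
Let $\F_k$ be generated by the chain and the noises up to time $k$ and by the
regressors up to time $k+1$. The hypotheses are those of \citet{WGZZ},
regrouped, and read as explained in Remark~\ref{exo}.

\begin{assumption}\label{AG}
Every digraph is balanced, and the union has a spanning tree. The chain is
Markov with respect to $(\F_k)$, irreducible and aperiodic, with stationary
law $\pi$.
\end{assumption}

\begin{assumption}\label{AR}
We have $\|\phi_{k,i}\|\le\bar\phi$ and $\|\psi_k\|\le\bar\psi$. For some integer
$h\ge1$, some $\delta_\phi,\delta_\psi>0$ and all $k\ge0$,
\[
\frac1{mh}\,\E\Big[\sum_{i=1}^m\sum_{l=k+1}^{k+h}\phi_{l,i}\phi_{l,i}^T
\,\Big|\,\F_k\Big]\ge\delta_\phi^2I_n,\qquad
\frac1h\sum_{l=k+1}^{k+h}\psi_l\psi_l^T\ge\delta_\psi^2I_n .
\]
\end{assumption}

\begin{assumption}\label{AP}
The parameter lies in a known compact convex set $\Omega$. Put
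$\bar\theta=\max_{x\in\Omega}\|x\|$.
\end{assumption}

\begin{assumption}\label{AD}
Given $\F_{k-1}$, the noises $d_{k,i}$ and $\omega_{k,ij}$ have distribution
functions $F_{k,i}$ and $G_{k,ij}$, and $\omega_{k,ij}$ is independent of $m_k$.
\end{assumption}

\begin{assumption}\label{Ab}
The deterministic step sizes $b_k>0$ satisfy $b_k\to0$, $\sum_kb_k=\infty$ and
$b_k=O(b_{k+1})$.
\end{assumption}

\begin{assumption}\label{ADD}
For positive constants $\underline f,\bar f,\underline g$, the function $F_{k,i}$
has a density with values in $[\underline f,\bar f]$ on
$\{|x-C_i|\le\bar\phi\bar\theta\}$, and $G_{k,ij}$ has a density at least
$\underline g$ on $\{|x-C_{ij}|\le\bar\psi\bar\theta\}$.
\end{assumption}

\begin{rema}\label{exo}
Two clauses say that the switching is exogenous: the Markov property relative to
$(\F_k)$, and the conditional independence of $\omega_{k,ij}$ and $m_k$. Both
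are tacit in \citet{WGZZ}. The second is used there to compute the mean of
$z_{k,ij}$ on an active link. In place of the first, that proof treats the
current graph as independent of the past, which a Markov chain need not be.
\end{rema}

\section{Algorithm Design}\label{sec:alg}
We use the algorithm of \citet{WGZZ} without change. Besides $\theta_{k,i}$,
sensor $i$ stores an estimate $\hat\theta_{k,ij}$ of $\theta_{k,j}$ for each
incoming link of the union. The initial values are arbitrary fixed vectors.
Define
\begin{align*}
\hat H_{k,ij}&=r_{ij,k}\,\psi_k\big(G_{k,ij}(C_{ij}-\psi_k^T\hat\theta_{k-1,ij})-z_{k,ij}\big),\\
H_{k,i}&=\phi_{k,i}\big(F_{k,i}(C_i-\phi_{k,i}^T\theta_{k-1,i})-s_{k,i}\big)
+\sum_ja_{ij,k}(\hat\theta_{k-1,ij}-\theta_{k-1,i}).
\end{align*}
With coefficients $\beta,\gamma>0$ and the Euclidean projection $\Pi_\Omega$,
the updates are
\begin{equation}\label{alg}
\hat\theta_{k,ij}=\Pi_\Omega(\hat\theta_{k-1,ij}+\gamma b_k\hat H_{k,ij}),\qquad
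\theta_{k,i}=\Pi_\Omega(\theta_{k-1,i}+\beta b_kH_{k,i}),
\end{equation}
except that $\hat\theta_{k,ij}=\hat\theta_{k-1,ij}$ when $r_{ij,k}=0$. Once
$\hat\theta_{k-1,ij}\in\Omega$, formula \eqref{alg} covers this case too.

\section{Main results}\label{sec:main}

\subsection{Notation}
Let $\bar a_{ij}=\sum_u\pi_ua^{(u)}_{ij}$ and
$\mathcal L_{\mathcal C}=\sum_u\pi_u\mathcal L^{(u)}$. These weights are balanced,
and positive on every link of the union. Hence
$(\mathcal L_{\mathcal C}+\mathcal L_{\mathcal C}^T)/2$ is the Laplacian of a
connected undirected graph. Let $\hat\lambda_2$ be its least positive eigenvalue,
and put $L=\mathcal L_{\mathcal C}\otimes I_n$. Let $\underline\pi>0$ be the least
stationary probability that a link of the union is present. Set
\begin{gather*}
\Delta=\max_i\sum_j\bar a_{ij},\qquad
\lambda_m=\max_u\|\mathcal L^{(u)}\|,\qquad
M=\bar f\bar\phi^2+\lambda_m,\qquad
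\rho=\underline g\,\underline\pi\,\delta_\psi^2,\\
\sigma_1=\frac{\underline f\hat\lambda_2\delta_\phi^2}{2\underline f\bar\phi^2+\hat\lambda_2},\qquad
B_k=\sum_{l=k+1}^{k+h}b_l,\qquad
c=\limsup_{k\to\infty}\ \max_{k<l,l'\le k+h}\frac{b_l}{b_{l'}}.
\end{gather*}
The errors are $\tilde\Theta_k=(\theta_{k,i}-\theta)_i$ and
$\eps_k=(\hat\theta_{k,ij}-\theta_{k,j})_{i,j}$. Write
$X_k=(\tilde\Theta_k,\eps_k)$. The Lyapunov function is
\[
W(x,\eps)=M\|x\|^2+\|\eps\|_a^2,\qquad
\|\eps\|_a^2=\sum_{i,j}\bar a_{ij}\|\eps_{ij}\|^2,\qquad V_k=\E W(X_k).
\]
Since $W$ is positive definite, $\E\|\tilde\Theta_k\|^2+\E\|\eps_k\|^2=O(V_k)$.

\subsection{Convergence properties}
For $\mu\ge0$, let $\mathrm C(\mu)$ denote the condition
\[
\frac{\beta\sigma_1}{c}>\mu,\qquad
\Big(\frac{\beta\sigma_1}{c}-\mu\Big)\Big(\frac{\gamma\rho}{c}-\beta\Delta-\mu\Big)>\beta^2M\Delta .
\]
The inequalities are strict, so they survive a small increase of $\mu$ and $c$.

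\begin{lemma}\label{drift}
Suppose that Assumptions \ref{AG}--\ref{ADD} and $\mathrm C(\mu)$ hold, with
$\mu>0$. Then there is $\lambda\in(0,1)$ such that, for all large $k$,
\begin{equation}\label{rec}
V_{k+h}\le(1-2\mu B_k)V_k+O(B_k^2+\lambda^k).
\end{equation}
\end{lemma}

\begin{theorem}\label{conv}
Suppose that Assumptions \ref{AG}--\ref{ADD} and $\mathrm C(0)$ hold. The latter
means that $c<\infty$ and
\begin{equation}\label{gain}
\gamma>\frac{\beta\Delta}{\rho}\Big(c+\frac{c^2M}{\sigma_1}\Big).
\end{equation}
Then $\E\|\tilde\Theta_k\|^2\to0$ and $\E\|\eps_k\|^2\to0$.
\end{theorem}

\begin{theorem}\label{rate}
Suppose that Assumptions \ref{AG}--\ref{ADD} hold with $b_k=k^{-p}$, so that
$c=1$. Then $\E\|\tilde\Theta_k\|^2+\E\|\eps_k\|^2=O(k^{-p})$ in each of these
cases:
\begin{itemize}
\item $0<p<1$ and $\mathrm C(0)$ holds;
\item $p=1$ and $\mathrm C(1/2)$ holds.
\end{itemize}
\end{theorem}

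To compare with \citet{WGZZ}, let $\bar N$ be the largest number of in-neighbors
in the union, let $c_h=\sup_{|l-l'|<h}b_l/b_{l'}$, and put
\[
\sigma_h=\frac{h\underline f\hat\lambda_2\delta_\phi^2}{2\underline f\bar\phi^2+h\hat\lambda_2},\qquad
\Gamma(\sigma)=\frac{\beta}{2\rho}\Big(2c_h\bar N+\sigma(\bar f^2\bar\phi^4+\lambda_m^2)
+\frac{8c_h^4\bar N^2}{3\sigma^3}\Big).
\]
The condition printed in their Theorem~4.1 is $\gamma>\Gamma(\sigma_h)$.

\begin{corollary}\label{cor}
Under Assumptions \ref{AG}--\ref{ADD}, both mean-square errors
\begin{itemize}
\item[(a)] tend to zero if $\gamma>\Gamma(\sigma_1)$;
\item[(b)] tend to zero if $\gamma>\Gamma(\sigma_h)$ and $c_h^2\ge hc^2$, the latter
being automatic when $h=1$ or $b_k=k^{-p}$ with $1/2<p\le1$;
\item[(c)] are $O(k^{-p})$ if $b_k=k^{-p}$, $1/2<p<1$ and $\gamma>\Gamma(\sigma_h)$;
\item[(d)] are $O(1/k)$ if $b_k=1/k$, $\beta>2c_h/(3\sigma_h)$ and
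\[
\gamma>\frac{\beta}{2\rho}\Big(2c_h\bar N+\sigma_h(\bar f^2\bar\phi^4+\lambda_m^2)
+\frac{8\beta c_h^4\bar N^2}{\sigma_h^2(3\beta\sigma_h-2c_h)}+\frac{c_h}{\beta}\Big).
\]
\end{itemize}
\end{corollary}

\begin{rema}
Parts (c) and (d) are Theorem~4.2 of \citet{WGZZ}. Part (a) is their Theorem~4.1
with $\sigma_h$ corrected to $\sigma_1$. The factor $h$ enters in the proof of
their Lemma~4.2, where the inequality of \citet{XG} is applied to a window
average as if it contained $h$ copies of the Laplacian. It contains one, and the
inequality then gives $\sigma_1$. By Proposition~\ref{counter}, the extra
hypothesis in (b) cannot simply be dropped.
\end{rema}

\section{Proofs of the main results}\label{sec:proof}
We need one auxiliary fact, which is a form of the inequality of \citet{XG}.

\begin{lemma}\label{coer}
Suppose that Assumption~\ref{AG} holds, $0\le A_i\le\alpha I_n$, and
$\sum_iA_i\ge m\delta I_n$ with $\delta>0$. Then for all $x=(x_i)\in\mathbb R^{mn}$,
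\[
Q:=\sum_ix_i^TA_ix_i+x^TLx\ \ge\ \frac{\hat\lambda_2\delta}{2\alpha+\hat\lambda_2}\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Write $x_i=\bar x+y_i$ with $\sum_iy_i=0$, and put $S=\sum_ix_i^TA_ix_i$. Then
$Q\ge S+\hat\lambda_2\|y\|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
m\delta\|\bar x\|^2\le\sum_i(x_i-y_i)^TA_i(x_i-y_i)
\le(\sqrt S+\sqrt\alpha\,\|y\|)^2\le(1+\alpha/\hat\lambda_2)Q .
\]
Also $\delta\|y\|^2\le\alpha Q/\hat\lambda_2$, because $\delta\le\alpha$. Add the
two bounds and use $\|x\|^2=m\|\bar x\|^2+\|y\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{drift}}
Put $\ein_i=\sum_j\bar a_{ij}\eps_{ij}$ and $\eout_j=\sum_i\bar a_{ij}\eps_{ij}$.
By balance, all row and column sums of $(\bar a_{ij})$ are at most $\Delta$. So
Cauchy--Schwarz gives
\begin{equation}\label{cs}
\|\ein\|\le\sqrt\Delta\,\|\eps\|_a,\qquad\|\eout\|\le\sqrt\Delta\,\|\eps\|_a .
\end{equation}
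Until the last paragraph, assume that the initial values lie in $\Omega$. Then
all estimates do, the vectors $H_{l,i}$ and $\hat H_{l,ij}$ are uniformly
bounded, and $X_l-X_{l-1}=O(b_l)$.

\medskip\noindent\textbf{Step 1: one update.}
Write $(x,\eps)=X_{l-1}$. Since $\Pi_\Omega$ is nonexpansive and fixes $\theta$,
\[
W(X_l)\le M\sum_i\|x_i+\beta b_lH_{l,i}\|^2
+\sum_{i,j}\bar a_{ij}\|\eps_{ij}+\gamma b_l\hat H_{l,ij}-\beta b_lH_{l,j}\|^2 .
\]
The right side equals
\[
W(x,\eps)+2b_l\Big[\beta\sum_i(Mx_i-\eout_i)^TH_{l,i}
+\gamma\sum_{i,j}\bar a_{ij}\eps_{ij}^T\hat H_{l,ij}\Big]+O(b_l^2).
\]
An increment of a distribution function is the increment of its argument times
an average of the density. Hence, given $\F_{l-1}$, the first term of $H_{l,i}$
has mean $-f^*\phi_{l,i}\phi_{l,i}^Tx_i$ for some random
$f^*\in[\underline f,\bar f]$. Given $\F_{l-1}$ and $m_l$, the vector
$\hat H_{l,ij}$ has mean $-g^*r_{ij,l}\psi_l\psi_l^T\eps_{ij}$ for some random
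$g^*\ge\underline g$. Finally,
$\hat\theta_{l-1,ij}-\theta_{l-1,i}=\eps_{ij}+x_j-x_i$. Therefore
\begin{equation}\label{one}
V_l\le V_{l-1}+2b_l\,\E q_l(X_{l-1})+O(b_l^2),
\end{equation}
where
\begin{align}
q_l(x,\eps)={}&-\beta M\underline f\sum_i(\phi_{l,i}^Tx_i)^2
+\beta\bar f\bar\phi^2\|x\|\,\|\eout\|\nonumber\\
&+\beta\sum_{i,j}a_{ij,l}(Mx_i-\eout_i)^T(\eps_{ij}+x_j-x_i)
-\gamma\underline g\sum_{i,j}r_{ij,l}\,\bar a_{ij}(\psi_l^T\eps_{ij})^2.\label{q}
\end{align}

\noindent\textbf{Step 2: a fixed delay.}
Let $\tau\ge1$ be an integer, to be chosen independently of $k$, and let
$k>\tau$. Assumption~\ref{Ab} gives $b_{k-\tau+1}+\dots+b_{k+h}=O(B_k)$. Thus
$X_l-X_{k-\tau}=O(B_k)$ for $k\le l\le k+h$, and in particular
$V_{k-\tau}=V_k+O(B_k)$. On bounded sets the functions $q_l$ have a common
deterministic Lipschitz constant. Summing \eqref{one} therefore gives
\begin{equation}\label{win}
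V_{k+h}\le V_k+2\,\E\sum_{l=k+1}^{k+h}b_l\,q_l(X_{k-\tau})+O(B_k^2).
\end{equation}

\noindent\textbf{Step 3: averaging.}
Now write $(x,\eps)=X_{k-\tau}$, $W=W(x,\eps)$ and
$\E'=\E[\,\cdot\mid\F_{k-\tau}]$. For $l>k$, the means $\E'a_{ij,l}$ and
$\E'r_{ij,l}$ differ from their stationary values by at most
\[
\chi_\tau=\sup_{t>\tau}\max_u\sum_v|(P^t)_{uv}-\pi_v| ,
\]
and $\chi_\tau\to0$ as $\tau\to\infty$. In \eqref{q}, the variables $a_{ij,l}$
and $r_{ij,l}$ multiply quadratic forms in $(x,\eps)$ with bounded deterministic
coefficients. Passing to stationary values thus changes $\E'q_l(x,\eps)$ by at
most $K\chi_\tau W$, where $K$ depends on neither $\tau$ nor time. The third
term of \eqref{q} becomes $\beta(Mx-\eout)^T(\ein-Lx)$. Using \eqref{cs},
$\|L\|\le\lambda_m$ and $\bar f\bar\phi^2+\lambda_m=M$, we obtain
\[
\E'q_l(x,\eps)\le-D_l+2\beta M\sqrt\Delta\,\|x\|\,\|\eps\|_a
+\beta\Delta\|\eps\|_a^2+K\chi_\tau W,
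\]
where
\[
D_l=\beta M\Big(\underline f\sum_i\E'(\phi_{l,i}^Tx_i)^2+x^TLx\Big)
+\gamma\underline g\,\underline\pi\sum_{i,j}\bar a_{ij}(\psi_l^T\eps_{ij})^2\ \ge0 .
\]
By Assumption~\ref{AR} and the tower property, Lemma~\ref{coer} applies to
$A_i=h^{-1}\underline f\sum_{l=k+1}^{k+h}\E'\phi_{l,i}\phi_{l,i}^T$ with
$\alpha=\underline f\bar\phi^2$ and $\delta=\underline f\delta_\phi^2$. Together
with the excitation of $\psi_l$, it gives
\[
\frac1h\sum_{l=k+1}^{k+h}D_l\ge\beta\sigma_1M\|x\|^2+\gamma\rho\|\eps\|_a^2 .
\]
Choose $\mu'>\mu$ and $c'>c$ so that $\mathrm C(\mu')$ holds with $c'$ in place
of $c$. Then fix $\tau$ with $K\chi_\tau\le\mu'-\mu$. For large $k$ we have
$b_l\ge B_k/(hc')$ throughout the window, and hence
\begin{align*}
\frac1{B_k}\sum_{l=k+1}^{k+h}b_l\,\E'q_l(x,\eps)+\mu W
\le{}&-\Big(\frac{\beta\sigma_1}{c'}-\mu'\Big)M\|x\|^2
+2\beta M\sqrt\Delta\,\|x\|\,\|\eps\|_a\\
&-\Big(\frac{\gamma\rho}{c'}-\beta\Delta-\mu'\Big)\|\eps\|_a^2 .
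\end{align*}
The right side is a quadratic form in $\|x\|$ and $\|\eps\|_a$. By the choice of
$\mu'$ and $c'$, its first coefficient and its discriminant are negative, so it
is nonpositive. Now \eqref{win} gives
$V_{k+h}\le V_k-2\mu B_kV_{k-\tau}+O(B_k^2)$, and \eqref{rec} follows from
$V_{k-\tau}=V_k+O(B_k)$.

For arbitrary initial values, $X_k$ is still uniformly bounded. Consider the
event that the chain visits every state during the times $1,\dots,k-\tau$. It
belongs to $\F_{k-\tau}$, and on it all estimates lie in $\Omega$ from time
$k-\tau$ on. Steps 1--3 therefore hold with expectations restricted to this
event. Its complement has probability $O(\lambda^k)$ for some $\lambda<1$,
because the chain is finite and irreducible. This accounts for the last term of
\eqref{rec}. \qed

\subsection{Proof of Theorem \ref{conv}}
Choose $\mu>0$ satisfying $\mathrm C(\mu)$, and let $\delta>0$. Since $B_k\to0$,
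Lemma~\ref{drift} gives
\[
V_{k+h}-\delta\le(1-2\mu B_k)(V_k-\delta)+O(\lambda^k),\qquad 0<2\mu B_k<1,
\]
for all large $k$. Iterate along $k,k+h,k+2h,\dots$. Since
$\sum_tB_{k+th}=\infty$, we get $\limsup_tV_{k+th}\le\delta+O(\lambda^k)$.
Let $k\to\infty$ in each residue class modulo $h$, and then let $\delta\to0$.
This proves $V_k\to0$. \qed

\subsection{Proof of Theorem \ref{rate}}
Choose $\mu$ satisfying $\mathrm C(\mu)$, with $\mu>0$ if $p<1$ and $\mu>1/2$ if
$p=1$. We have $b_{k+h}\ge(1-ph/k)b_k$. The ratio $ph/(kB_k)$ tends to $0$ if
$p<1$ and to $1$ if $p=1$, so its limit is less than $2\mu$. Hence, for some
$\delta>0$ and all large $k$,
\[
0\le(1-2\mu B_k)b_k\le b_{k+h}-\delta B_kb_k .
\]
The remainder in \eqref{rec} is at most $K_1B_kb_k$ for a constant $K_1$. So,
beyond a fixed time and for any $D\ge K_1/\delta$, the bound $V_k\le Db_k$
implies $V_{k+h}\le Db_{k+h}$. Take $D$ large enough to cover $h$ consecutive
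such times. Induction gives $V_k=O(b_k)$. \qed

\subsection{Proof of Corollary \ref{cor}}
We have $\Delta\le\bar N$, $c\le c_h$, $\sigma_h\le h\sigma_1$ and
$\bar f^2\bar\phi^4+\lambda_m^2\ge M^2/2$. The inequality of arithmetic and
geometric means, applied to the last two terms of $\Gamma$, gives
\[
\Gamma(\sigma)\ge\frac{\beta\bar N}{\rho}\Big(c_h+\frac{c_h^2M}{\sigma}\Big).
\]
Thus \eqref{gain} holds in cases (a) and (b). For $b_k=k^{-p}$ we have $c=1$ and
$c_h=h^p$, so $c_h^2\ge hc^2$ when $p>1/2$. Theorems \ref{conv} and \ref{rate}
now give (a)--(c).

In case (d), $c_h=h$. Put $y=\beta\sigma_h/h$, so that $2/3<y\le\beta\sigma_1$.
The hypothesis and the same inequality of means give
\[
\frac{\gamma\rho}{h}-\beta\bar N-\frac12
>\frac{yM^2}{4}+\frac{4\beta^4\bar N^2}{y^2(3y-2)}
\ge\frac{2\beta^2M\bar N}{\sqrt{y(3y-2)}}
\ge\frac{\beta^2M\bar N}{y-1/2}.
\]
The last step uses $(2y-1)^2-y(3y-2)=(y-1)^2$. Hence $\mathrm C(1/2)$ holds, and
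Theorem~\ref{rate} applies. \qed

\section{Counterexample}\label{sec:ex}
For large $h$, the constant $\sigma_h$ no longer detects a weak link. We use
this to nearly isolate two sensors, whose estimates then circle the parameter
forever. Their regressors depend on the past, as Assumption~\ref{AR} permits.

\begin{proposition}\label{counter}
There is a system with three sensors, $n=2$, a fixed undirected graph and
i.i.d.\ noises that satisfies Assumptions \ref{AG}--\ref{ADD} and
$\gamma>\Gamma(\sigma_h)$, and has $\E\|\tilde\Theta_k\|^2\ge1/8$ for all $k$.
\end{proposition}

\begin{proof}
Take $\beta=1$ and $\gamma=2\cdot10^9$. The other parameters are fixed in this
order: a small $\eta$, small $R$ and $\nu$, a large even $h$, and a large $k_0$.

\emph{The system.} Let $\theta=0$, let $\Omega$ be the disc of radius $2$ about
$0$, and let all thresholds be zero. The noises are independent and uniform on
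$[-3,3]$. The nonzero weights are $a_{12}=a_{21}=1/2$ and
$a_{23}=a_{32}=\nu<1/2$. Let $b_k=1/(k+k_0)$, $t_k=\sum_{l=1}^kb_l$ and
$\kappa=\gamma\eta/12$. With $J$ the counterclockwise quarter turn, put
\[
\zeta_k=(\cos\kappa t_k,\ \sin\kappa t_k)^T,\qquad
\xi_k=(1-\eta)\zeta_k+2\eta J\zeta_k .
\]
Let $\psi_k=\zeta_{k-1}$ for odd $k$ and $\psi_k=(I+J)\zeta_{k-1}$ for even $k$.
Direct substitution gives
\begin{equation}\label{alt}
\tfrac{\gamma}{6}\psi_k\psi_k^T(\xi_{k-1}-\zeta_{k-1})
=\kappa J\zeta_{k-1}+(-1)^k\kappa(2I+J)\zeta_{k-1}.
\end{equation}
The regressor $\phi_{k,3}$ switches between the two coordinate unit vectors
every $h/2$ steps. For $i=1,2$ put
\[
w_{k,i}=\sum_ja_{ij}(\hat\theta_{k-1,ij}-\theta_{k-1,i})-\kappa J\xi_{k-1}.
\]
Let $\phi_{k,i}=w_{k,i}\,(6/w_{k,i}^T\theta_{k-1,i})^{1/2}$ if
\begin{equation}\label{feas}
6\|w_{k,i}\|^2<w_{k,i}^T\theta_{k-1,i},
\end{equation}
and let $\phi_{k,i}=0$ otherwise. For $\{i,j\}=\{1,2\}$ define the four deviations
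$e_{k,i}=\theta_{k,i}-\xi_k$ and $\hat e_{k,ij}=\hat\theta_{k,ij}-\zeta_k$. Start
them at zero, and start the remaining estimates at $0$.

\emph{The hypotheses.} We may take $\bar\phi=1$, $\bar\psi=\sqrt2$ and
$\underline f=\bar f=\underline g=\delta_\phi^2=1/6$. As $k_0\to\infty$, the least
eigenvalue of $\psi_k\psi_k^T+\psi_{k+1}\psi_{k+1}^T$ tends to
$(3-\sqrt5)/2>1/3$, uniformly in $k$. So we may take $\delta_\psi^2=1/6$ and
$\rho=1/36$. Also $\bar N=2$ and $\lambda_m\le2$. Whatever $\nu$ is, choosing
$h\hat\lambda_2\ge1/3$ and $k_0\ge h$ gives $1/72\le\sigma_h\le1/36$ and
$c_h\le2$. Hence $\Gamma(\sigma_h)\le18(9+171\cdot72^3)<\gamma$.

\emph{Dynamics near the circles.} If $\nu$ and the deviations at time $k-1$ were
zero, the right side of \eqref{feas} would be $(\eta-5\eta^2)/2$, and its left
side would be $O(\eta^2)$ as $\eta\to0$. Neither would depend on $k$ or $k_0$.
Fix $\eta\le1/4$ for which the strict inequality holds. Then
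$3/4\le\|\xi_k\|\le1$. By continuity and the boundedness of $\Omega$, there are
$R\in(0,1/4]$ and $\nu>0$ such that \eqref{feas} holds whenever the four
deviations at time $k-1$ have norm at most $R$. In that case
$\frac16\phi_{k,i}\phi_{k,i}^T\theta_{k-1,i}=w_{k,i}$, and so
$\E[H_{k,i}\mid\F_{k-1}]=\kappa J\xi_{k-1}$. For large $k_0$ the four projections
at time $k$ are also inactive. Therefore
\begin{align}
e_{k,i}&=e_{k-1,i}+S_{k,i}-S_{k-1,i},\nonumber\\
\hat e_{k,ij}&=\hat e_{k-1,ij}-\tfrac\gamma6b_k\psi_k\psi_k^T(\hat e_{k-1,ij}-e_{k-1,j})
+\hat S_{k,ij}-\hat S_{k-1,ij},\label{dev}
\end{align}
where, for all $k\ge0$, we define
\begin{align*}
S_{k,i}&=\sum_{l=1}^kb_l\big(H_{l,i}-\E[H_{l,i}\mid\F_{l-1}]\big)
+\Big[\sum_{l=1}^k\kappa b_lJ\xi_{l-1}-\xi_k+\xi_0\Big],\\
\hat S_{k,ij}&=\sum_{l=1}^k\gamma b_l\big(\hat H_{l,ij}-\E[\hat H_{l,ij}\mid\F_{l-1}]\big)
+\Big[\sum_{l=1}^k\tfrac\gamma6b_l\psi_l\psi_l^T(\xi_{l-1}-\zeta_{l-1})-\zeta_k+\zeta_0\Big].
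\end{align*}

\emph{The perturbations are small.} From here on, constants in $O(\cdot)$ do not
depend on $k_0$. We have $\sum_lb_l^2\le1/k_0$ and
$\zeta_l-\zeta_{l-1}=\kappa b_lJ\zeta_{l-1}+O(b_l^2)$, and likewise for $\xi_l$.
The alternating terms from \eqref{alt} cancel in pairs up to $O(b_l^2)$, because
$b_{l+1}\zeta_l-b_l\zeta_{l-1}=O(b_l^2)$. So both large brackets are $O(1/k_0)$,
uniformly in $k$. The other sums are martingales with second moments $O(1/k_0)$.
Put $\delta=R/41$. For large $k_0$, Doob's maximal inequality gives an event of
probability at least $1/2$ on which all $S_{k,i}$ and $\hat S_{k,ij}$ have norm
at most $\delta$ at all times.

\emph{The deviations stay small.} Work on this event, up to and including the
first time, if there is one, at which a deviation exceeds $R$ in norm. By
\eqref{dev}, $e_{k,i}=S_{k,i}$, and $y_k=\hat e_{k,ij}-\hat S_{k,ij}$ satisfies
\[
\|y_k-T_ky_{k-1}\|\le\gamma b_k\delta,\qquad
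T_k=I-\tfrac\gamma6b_k\psi_k\psi_k^T .
\]
For large $k_0$ we have $\gamma b_k\le1$, $\|T_k\|\le1$ and
$\|T_{k+1}T_k\|\le1-\gamma b_k/18+O(b_k^2)\le1-\gamma b_k/20$. Thus
\[
\|y_{k+1}\|\le(1-\gamma b_k/20)\|y_{k-1}\|+2\gamma b_k\delta .
\]
Since $y_0=0$ and $\|y_1\|\le\delta$, induction gives $\|y_k\|\le40\delta$, and
so $\|\hat e_{k,ij}\|\le R$. No deviation can therefore exceed $R$. On this event
$\|\theta_{k,1}-\theta\|\ge3/4-R\ge1/2$ for all $k$, which proves the claim.
\end{proof}

\section{Conclusion}\label{sec:con}
Under Assumptions \ref{AG}--\ref{ADD} and explicit conditions on the step
coefficients, one drift inequality gives the convergence and the rate of the
algorithm of \citet{WGZZ}. Two features keep the proof short. The stationary
link weights are balanced, so one Cauchy--Schwarz bound controls every coupling
term. The error in averaging the chain is proportional to the Lyapunov function,
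so a fixed delay suffices and no logarithm appears in the rate. We do not claim
that \eqref{gain} is sharp, and the least admissible ratio $\gamma/\beta$ remains
to be determined.

\end{document}
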